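# Optimal control with concentrations and oscillations: a short proof of relaxation and discrete convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kružík and Roubíček used DiPerna–Majda measures to relax Bolza problems for ordinary differential equations. Their problems are coercive in $L^p$, $1\le p<\infty$, have no state or control constraints, and allow growth of order $p$ in the control only in terms independent of the state. They showed that the relaxation is correct and that a finite-dimensional discretization of it converges. We give a short self-contained proof of both statements, under growth, continuity and Lipschitz hypotheses implied by theirs. A single construction shows that step functions are dense among the relaxed controls, and discrete convergence follows by rounding a step function to the mesh.

**Key words.** Optimal control, relaxation, DiPerna–Majda measures, chattering, step functions, numerical approximation.

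**AMS subject classification.** 49J15, 49J45, 49M25, 49N25.

## 1 Motivation – an example

When the cost of a control grows no faster than its effect on the state, minimizing controls may concentrate as well as oscillate. Young measures [13] then lose part of the limit, while the measures of DiPerna and Majda [5] (see also [1]) retain it. Kružík and Roubíček [9] built a relaxation and a numerical method on these measures. Their main result, spread over several propositions, is that the original, relaxed and discretized problems agree in the limit, as regards both optimal values and cluster points of minimizers.

We reprove this result under the hypotheses (4)–(8) below, together with the characterization of the measures on which it rests. Section 2 proves the density of step functions, and Section 3 extends the cost by continuity. Section 4 rounds step functions to a mesh, which gives convergence in Section 5. The statements correspond as follows.

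| In [9] | Here |
|---|---|
| Theorem 2.1 (quoted there from [8, 10]) | Theorem 2.1, Corollary 2.2 |
| Proposition 3.1 | Proposition 3.1 |
| Proposition 3.2 | Theorem 3.3 |
| Propositions 4.1, 4.2 | Proposition 4.1 |
| Propositions 5.1, 5.2 | Theorem 5.1 |

In [9], a measure is discretized by the adjoint of a projector acting on test functions. The projected functions are discontinuous in time, so a second, finer compactification of $L^p$ is required. The result is then identified by separating a nonconcentrating part and representing it by a Young measure. These steps use Propositions 3.4.15, 3.5.3 and 3.5.9 of the monograph [10], and the state equation uses its Lemma 3.6.7. We need none of these constructions or results, because we discretize only ordinary controls.

Several ingredients come from earlier work. The closest is the paper of Dal Maso, DeSimone, Mora and Morini [4]. For $p=1$, they take the identity (3) below, in homogeneous coordinates, as a definition and devote a section to the density of functions. Kristensen and Raiţă [7] prove generation theorems under differential constraints, by a Hahn–Banach argument followed by an approximation step. Our density proof adapts the classical chattering construction (cf. Warga [12]) and uses no decomposition, disintegration or separation theorem. Lemma 3.2 is a version of a standard Young-measure argument (cf. [2, 12]), and the compactness and Gronwall scheme in Proposition 3.1 is that of [9]. Checking approximability on a dense class only is a familiar device of the Ritz method and of $\Gamma$-convergence.

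Among later papers, Claeys, Henrion and Kružík [3] use the relaxation theorem and refer to [9] for its proof. Henrion, Kružík and Weisser [6] study terms of critical growth that depend on the state, which we do not treat.

**1.1 Example** ([9, Example 1.1] with $T=2$). Consider the problem

$$
\text{minimize}\quad \int_0^2\big(1+(t-1)^2\big)|u(t)|\,dt+(y(2)-1)^2\quad\text{subject to}\quad y'=u,\quad y(0)=0. \tag{1}
$$

The control $u=0$ costs $1$. Any other control costs strictly more than $|y(2)|+(y(2)-1)^2\ge 3/4$. Pulses of area $1/2$ shrinking to $t=1$ have cost tending to $3/4$, so the infimum is not attained. In the limit, the control takes the value $+\infty$ for no time, but with weight $1/2$. The construction below reverses this limit: it replaces $+\infty$ by a large finite value and converts the weight into a duration.

## 2 DiPerna–Majda measures and step functions

Fix $1\le p<\infty$ and $I=[0,T]$ with $T>0$. Let $K=\gamma\mathbb R^m$ be the compactification of $\mathbb R^m$ by the sphere at infinity. It is a compact metric space containing $\mathbb R^m$ as a dense open subset. The weight

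$$
\omega(s)=\frac1{1+|s|^p}\quad(s\in\mathbb R^m),\qquad \omega=0\quad\text{on }K\setminus\mathbb R^m,
$$

is continuous on $K$. We use no other property of $K$.

Convergence of measures is always weak*. We recall three standard facts about the finite nonnegative Borel measures on a compact metric space.

- Their weak* topology is given by a metric, which we denote by $\rho$ (see e.g. [7, Lemma 2.1]).
- A closed set on which the mass $\|\eta\|=\langle\eta,1\rangle$ is bounded is compact.
- The measures supported on finite subsets of a given dense set are dense. To see this, split the space into small Borel pieces and move the mass of each piece to a nearby point of that set.

To $u\in L^p(I;\mathbb R^m)$ we assign the measure $i(u)$ on $I\times K$ given by

$$
\langle i(u),z\rangle=\int_0^T z(t,u(t))\,(1+|u(t)|^p)\,dt,\qquad z\in C(I\times K). \tag{2}
$$

Thus $\|i(u)\|=T+\|u\|_{L^p}^p$. The set $\mathrm{DM}$ of *DiPerna–Majda measures* consists of all limits of sequences $i(u_k)$, so it is the closure of $i(L^p)$. A *step function* is a map $I\to\mathbb R^m$ that is constant on each interval of some finite partition of $I$.

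**2.1 Theorem.** *A finite nonnegative measure $\eta$ on $I\times K$ belongs to $\mathrm{DM}$ if and only if*

$$
\int_{E\times K}\omega(s)\,\eta(dt\,ds)=|E|\qquad\text{for every Borel set }E\subset I. \tag{3}
$$

*Moreover, the measures $i(u)$ with $u$ a step function are dense in $\mathrm{DM}$.*

*Proof.* Condition (3) says that $\langle\eta,g\otimes\omega\rangle=\int_0^Tg\,dt$ for all $g\in C(I)$. This holds for every $i(u)$ and passes to limits.

Conversely, assume (3). Fix $\delta>0$ and a finite set $Z\subset C(I\times K)$ containing the constant $1$. Partition $I$ into finitely many intervals $E$ of positive length, with points $t_E\in E$, so that

$$
|z(t,s)-z(t_E,s)|\le\delta\qquad(t\in E,\ s\in K,\ z\in Z).
$$

The measure $\mu_E=\eta(E\times\cdot\,)$ on $K$ is a limit of finite sums

$$
\mu_E'=\sum_l q_l\,\delta_{s_l},\qquad q_l>0,\quad s_l\in\mathbb R^m.
$$

Since $\langle\mu_E,\omega\rangle=|E|>0$, the factors $|E|/\langle\mu'_E,\omega\rangle$ tend to $1$. After multiplying by them, we may assume that $\sum_lq_l\,\omega(s_l)=|E|$. Choose these sums so that

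$$
\sum_E|\langle\mu'_E-\mu_E,z(t_E,\cdot)\rangle|\le\delta\qquad(z\in Z).
$$

Now cut each $E$ into intervals of lengths $q_l\,\omega(s_l)$ and put $u=s_l$ on the $l$-th of them. By (2), $i(u)(E\times\cdot\,)=\mu'_E$. Taking $z=1$ gives $\|i(u)\|\le\|\eta\|+\delta$. Replacing $z(t,s)$ by $z(t_E,s)$ on each $E\times K$, we obtain

$$
|\langle i(u)-\eta,z\rangle|\le\delta\|i(u)\|+\delta+\delta\|\eta\|\le\delta\,(2\|\eta\|+1+\delta)\qquad(z\in Z).
$$

Hence every neighbourhood of $\eta$ contains $i(u)$ for some step function $u$. □

The characterization in [8, 9] concerns pairs $(\sigma,\hat\nu)$, where $\sigma$ is a finite measure on $I$ and $\hat\nu_t$ is a weakly $\sigma$-measurable family of probability measures on $K$. Put $\eta(dt\,ds)=\hat\nu_t(ds)\sigma(dt)$. The pair is *attainable* if some bounded sequence $u_k$ in $L^p$ satisfies $\langle i(u_k),g\otimes w\rangle\to\langle\eta,g\otimes w\rangle$ for all $g\in C(I)$ and $w\in C(K)$. By the Stone–Weierstrass theorem, this means that $\eta\in\mathrm{DM}$. All our results therefore translate to pairs. We record the translation of Theorem 2.1, although we will not need it.

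**2.2 Corollary.** *Let $\kappa(t)=\hat\nu_t(\mathbb R^m)$ and $\lambda(t)=\langle\hat\nu_t,\omega\rangle$. The pair $(\sigma,\hat\nu)$ is attainable if and only if $\sigma\ge0$, $\kappa>0$ Lebesgue-almost everywhere, and $\kappa\sigma=(\kappa/\lambda)\,dt$.*

*Proof.* By Theorem 2.1, attainability means that $\sigma\ge0$ and $\lambda\sigma=dt$. The functions $\kappa$ and $\lambda$ have the same zero set $N$, which is Lebesgue-null under either set of conditions. The identities $\lambda\sigma=dt$ and $\kappa\sigma=(\kappa/\lambda)\,dt$ are then trivial on $N$. Outside $N$, they differ by the positive factor $\kappa/\lambda$. □

## 3 The control problem and its relaxation

The problem under study is

$$
\text{(P)}\qquad
\begin{cases}
\text{minimize} & \displaystyle\Phi(u)=\int_0^T\big(a(t,y,u)+b(t,u)\big)\,dt+f(y(T))\\[2mm]
\text{subject to} & y'=c(t,y,u)+e(t,u),\quad y(0)=y_0,\\[1mm]
& y\in W^{1,1}(I;\mathbb R^n),\quad u\in L^p(I;\mathbb R^m).
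\end{cases}
$$

Here $f$ is continuous, and $a(t,r,s)\in\mathbb R$ and $c(t,r,s)\in\mathbb R^n$ are Carathéodory functions, that is, measurable in $t$ and continuous in $(r,s)$. Conditions on $a$ and $c$ are required for almost every $t$.

We assume that there is an exponent $0\le\theta<p$ and, for each $R>0$, there are $0\le\alpha_R\in L^1(I)$ and $\beta_R\ge0$ such that, whenever $|r|,|\tilde r|\le R$,

$$
|a(t,r,s)|+|c(t,r,s)|\le\alpha_R(t)+\beta_R|s|^\theta, \tag{4}
$$

$$
|c(t,r,s)-c(t,\tilde r,s)|\le(\alpha_R(t)+\beta_R|s|^p)\,|r-\tilde r|. \tag{5}
$$

We also assume that, for some $\alpha\in L^1(I)$, $\beta\ge0$ and $\varepsilon>0$,

$$
|c(t,r,s)|\le(\alpha(t)+\beta|s|^p)(1+|r|), \tag{6}
$$

$$
b_0=\omega b\ \text{ and }\ e_0=\omega e\ \text{ extend continuously to }I\times K, \tag{7}
$$

$$
f\ge0,\qquad a(t,r,s)+b(t,s)\ge\varepsilon|s|^p. \tag{8}
$$

These conditions follow from [9, (16)–(22)] with $\theta=p/(1+\varepsilon)$; our $e$ is called $d$ there. The Lipschitz condition on $a$ in [9, (19)] is not needed. By (5)–(7) and Carathéodory's existence and uniqueness theorem, each $u\in L^p$ determines exactly one state $y$.

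Relaxed states belong to Souček's space $W^1_\mu$ [11]. Its elements are the pairs $(y,\dot y)$, with $y\in L^1(I;\mathbb R^n)$ and $\dot y$ an $\mathbb R^n$-valued measure on $I$, for which there are $y_k\in W^{1,1}$ with $y_k\to y$ in $L^1$ and $y_k'\,dt\to\dot y$. For such a sequence and any $v\in C^1(I)$, integration by parts gives

$$
y_k(T)v(T)-y_k(0)v(0)\ \longrightarrow\ \int_0^Tyv'\,dt+\int_Iv\,d\dot y. \tag{9}
$$

Hence $y_k(0)$ and $y_k(T)$ have limits depending only on $(y,\dot y)$. These are the *traces* $y_{\rm in}$ and $y_{\rm fin}$. Taking $v(t)=\int_t^Tg$ with arbitrary $g\in C(I)$ and using Fubini's theorem, we find

$$
y(t)=y_{\rm in}+\dot y([0,t])\qquad\text{for a.e. }t. \tag{10}
$$

In particular, $y$ is essentially bounded.

Put $a_0=\omega a$ and $c_0=\omega c$, extended by zero for $s\in K\setminus\mathbb R^m$. For $\eta\in\mathrm{DM}$, the relaxed state equation for $(y,\dot y)\in W^1_\mu$ is

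$$
y_{\rm in}=y_0,\qquad \dot y(E)=\int_{E\times K}\big(c_0(t,y(t),s)+e_0(t,s)\big)\,d\eta\quad\text{for all Borel }E\subset I. \tag{11}
$$

The relaxed problem, called (RP′) in [9], is

$$
\text{(RP)}\qquad
\begin{cases}
\text{minimize} & \displaystyle\bar\Phi(\eta)=\int_{I\times K}\big(a_0(t,y(t),s)+b_0(t,s)\big)\,d\eta+f(y_{\rm fin})\\[2mm]
\text{subject to} & \eta\in\mathrm{DM},\quad (y,\dot y)\in W^1_\mu\ \text{ solving (11)}.
\end{cases}
$$

By (3), $\eta(N\times\mathbb R^m)=0$ whenever $|N|=0$. So the integrals of $a_0$ and $c_0$ are unaffected by Lebesgue-null sets of times. They are finite by (3) and (4).

**3.1 Proposition.** *Assume (4)–(7). For each $\eta\in\mathrm{DM}$, equation (11) has exactly one solution $(y,\dot y)\in W^1_\mu$. If $i(u_k)\to\eta$ and $y_k$ is the state of $u_k$, then*

$$
y_k\to y\ \text{ in }L^1,\qquad y_k'\,dt\to\dot y,\qquad y_k(T)\to y_{\rm fin},\qquad\Phi(u_k)\to\bar\Phi(\eta). \tag{12}
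$$

*The function $\bar\Phi$ is continuous on $\mathrm{DM}$, and $\bar\Phi\circ i=\Phi$.*

The terms $b$ and $e$ converge directly by (2) and (7). The following lemma handles both $a$ and $c$.

**3.2 Lemma.** *Let $i(u_k)\to\eta$, and let $y_k$ be measurable functions with $|y_k|\le R$ and $y_k\to y$ a.e. Let $h$ be a real Carathéodory function with $|h(t,r,s)|\le A(t)+B|s|^\theta$ for $|r|\le R$, where $A\in L^1(I)$, $B\ge0$ and $0\le\theta<p$. Then*

$$
\int_0^Th(t,y_k(t),u_k(t))\,dt\ \longrightarrow\ \int_{I\times\mathbb R^m}h(t,y(t),s)\,\omega(s)\,d\eta .
$$

*Proof.* Treating positive and negative parts separately, assume $h\ge0$. For $\delta>0$, put $h_\delta=(h-\delta|s|^p)^+$. Since $0\le(h-h_\delta)\omega\le\delta$, replacing $h$ by $h_\delta$ changes each side by at most $\delta\sup_k\|i(u_k)\|$. It therefore suffices to treat $h_\delta$.

For $|r|\le R$ we have $0\le h_\delta\le(A(t)+B|s|^\theta-\delta|s|^p)^+$. So $h_\delta\le|A(t)|+C_\delta$ for a constant $C_\delta$, and for almost every $t$ the function $h_\delta(t,\cdot,\cdot)$ vanishes for large $|s|$. Extended by zero, it is uniformly continuous on the compact set $\{|r|\le R\}\times K$. By dominated convergence,

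$$
H_k(t,s):=h_\delta(t,y_k(t),s)\ \longrightarrow\ H(t,s):=h_\delta(t,y(t),s)\qquad\text{in }X=L^1(I;C(K)).
$$

By (3), the functionals $\Lambda_kG=\int_0^TG(t,u_k(t))\,dt$ and $\Lambda G=\int G\,\omega\,d\eta$ have norm at most $1$ on $X$. Since $i(u_k)\to\eta$, we have $\Lambda_kG\to\Lambda G$ on the dense subspace $C(I\times K)$, and hence on all of $X$. Thus

$$
|\Lambda_kH_k-\Lambda H|\le\|H_k-H\|_X+|\Lambda_kH-\Lambda H|\to0.\qquad\square
$$

*Proof of Proposition 3.1. Uniqueness.* Let $y$ and $\tilde y$ be the first components of two solutions, both essentially bounded by $R$. By (3), the measure

$$
E\mapsto\int_{E\times\mathbb R^m}(\alpha_R(t)+\beta_R|s|^p)\,\omega(s)\,d\eta
$$

is finite and vanishes on Lebesgue-null sets, so it has a density $\ell\in L^1(I)$. From (5), (10) and (11),

$$
|y(t)-\tilde y(t)|\le\int_0^t\ell\,|y-\tilde y|\,d\tau\qquad\text{for a.e. }t.
$$

Gronwall's inequality gives $y=\tilde y$ a.e., and then (11) determines $\dot y$.

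*Existence and convergence.* Take any sequence with $i(u_k)\to\eta$; one exists by the definition of $\mathrm{DM}$. The masses converge, so $u_k$ is bounded in $L^p$. By (6) and (7), $|y_k'|\le g_k(1+|y_k|)$ with $g_k$ bounded in $L^1$. Gronwall's inequality bounds $y_k$ in $L^\infty$, and therefore $y_k'$ in $L^1$. By Helly's selection theorem, a subsequence converges pointwise and boundedly, hence in $L^1$, to a function $y$.

Define $\dot y$ by the integral in (11). For $v\in C(I)$, apply Lemma 3.2 to the components of $v(t)c(t,r,s)$, and test $i(u_k)\to\eta$ with the components of $ve_0$. This gives $\int vy_k'\,dt\to\int v\,d\dot y$. So $(y,\dot y)\in W^1_\mu$, and by (9) its traces are $y_0$ and $\lim y_k(T)$. Thus it solves (11).

Lemma 3.2 for $a$, the test function $b_0$ and the continuity of $f$ give $\Phi(u_k)\to\bar\Phi(\eta)$. The argument applies to every subsequence, and the limit is unique. Hence (12) holds for the whole sequence. A constant sequence shows that $\bar\Phi\circ i=\Phi$.

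*Continuity.* Let $\eta_k\to\eta$ in $\mathrm{DM}$. By (12) applied to each $\eta_k$, we can choose $u_k$ with

$$
\rho(i(u_k),\eta_k)+|\Phi(u_k)-\bar\Phi(\eta_k)|<1/k .
$$

Then $i(u_k)\to\eta$, so $\lim\bar\Phi(\eta_k)=\lim\Phi(u_k)=\bar\Phi(\eta)$. □

**3.3 Theorem.** *Assume (4)–(8). Then $\bar\Phi$ has compact sublevel sets, (RP) has a solution, and $\inf(\mathrm P)=\min(\mathrm{RP})$. Each solution of (RP) is the limit of $i(u_k)$ for some minimizing sequence $u_k$ of (P). For each minimizing sequence $u_k$ of (P), the sequence $i(u_k)$ has a convergent subsequence, and all its cluster points solve (RP).*

*Proof.* By (8), the inequality

$$
\bar\Phi(\eta)\ge\varepsilon(\|\eta\|-T)
$$

holds on $i(L^p)$, and by continuity it holds on $\mathrm{DM}$. The sublevel sets of $\bar\Phi$ are thus closed and bounded in mass. So they are compact, and the minimum is attained.

A continuous function has the same infimum over a dense subset as over the whole space, which gives $\inf(\mathrm P)=\min(\mathrm{RP})$. If $\eta$ is a solution, then every sequence with $i(u_k)\to\eta$ is minimizing by (12). If $u_k$ is minimizing, then $i(u_k)$ stays in a compact sublevel set, and its cluster points are solutions by continuity. □

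## 4 Approximation of the measures by rounding

A *mesh* of size $d=(d_1,d_2)$ consists of:

- a finite partition of $I$ into intervals, called cells, with lengths in $(0,d_1]$;
- a finite set of nodes $S_d\subset K$ that meets $\mathbb R^m$ and comes within distance $d_2$ of every point of $K$.

Fix a family of meshes with $d\to0$. This covers the equidistant partitions and the vertices of the triangulations used in [9]. The meshes need not be nested, and no relation between $d_1$ and $d_2$ is imposed.

As in [9, (34)–(36)], let $\mathrm{DM}_d$ be the set of measures

$$
\eta=\sum_{s\in S_d}q_s(t)\,dt\otimes\delta_s, \tag{13}
$$

where

$$
q_s\ge0\ \text{ is constant on each cell},\qquad\sum_{s\in S_d}q_s(t)\,\omega(s)=1\quad(t\in I). \tag{14}
$$

A node in $\mathbb R^m$ is necessary for (14) to be solvable, and there automatically is one when $d_2$ is small.

**4.1 Proposition.** *Each $\mathrm{DM}_d$ is a nonempty closed convex subset of $\mathrm{DM}$. For every $\eta\in\mathrm{DM}$ there are $\eta_d\in\mathrm{DM}_d$ with $\eta_d\to\eta$ as $d\to0$.*

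*Proof.* Condition (14) implies (3), so $\mathrm{DM}_d\subset\mathrm{DM}$ by Theorem 2.1. The set $\mathrm{DM}_d$ is a polyhedron in a finite-dimensional space of measures, so it is closed and convex. It contains $i(v)$ whenever $v$ is constant on each cell and has values in $S_d\cap\mathbb R^m$: take $q_s=1/\omega(s)$ where $v=s$, and $q_s=0$ elsewhere. In particular, it is nonempty.

Let $u$ be a step function. On each cell, let $u_d$ be a node nearest in $K$ to the value of $u$ at the midpoint of the cell. The finitely many values of $u$ lie in an open ball of $\mathbb R^m$, which is also open in $K$. For small $d_2$, all values of $u_d$ lie in this ball, so $i(u_d)\in\mathrm{DM}_d$.

Away from the finitely many jumps of $u$, we have $u_d(t)\to u(t)$ as $d\to0$. Bounded convergence in (2) gives $i(u_d)\to i(u)$. Consequently,

$$
\limsup_{d\to0}\rho(\eta,\mathrm{DM}_d)\le\rho(\eta,i(u)).
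$$

By Theorem 2.1, the right-hand side can be made arbitrarily small. It remains to choose $\eta_d\in\mathrm{DM}_d$ with $\rho(\eta,\eta_d)\le\rho(\eta,\mathrm{DM}_d)+d_1$. □

**4.2 Remark.** The approach of [9] distributes the mass of $\eta$ among the nodes by the adjoint of a nodal interpolation operator $\Pi$. For the constant control $u=s$, this produces $(\Pi\omega)(s)/\omega(s)$ in place of $1$ in (14). It therefore preserves the constraint only if the interpolation reproduces $\omega$. A rounded control is still a control, so it satisfies the constraint automatically.

## 5 Convergence of the discrete problems

The discrete problem of [9] is the restriction of (RP) to $\mathrm{DM}_d$. For a measure of the form (13), $\dot y$ is absolutely continuous, so by (10) the problem reads

$$
(\mathrm{RP}_d)\qquad
\begin{cases}
\text{minimize} & \displaystyle\sum_{s\in S_d}\int_0^T\big(a_0(t,y,s)+b_0(t,s)\big)\,q_s(t)\,dt+f(y(T))\\[3mm]
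\text{subject to} & \displaystyle y'=\sum_{s\in S_d}\big(c_0(t,y,s)+e_0(t,s)\big)\,q_s(t),\quad y(0)=y_0,\quad\text{and (14)}.
\end{cases}
$$

We identify its solutions with the corresponding measures (13).

**5.1 Theorem.** *Assume (4)–(8), and let the meshes be as in Section 4. Then every $(\mathrm{RP}_d)$ has a solution, and*

$$
\lim_{d\to0}\min(\mathrm{RP}_d)=\min(\mathrm{RP})=\inf(\mathrm P).
$$

*Every sequence of solutions $\bar\eta_d$ of $(\mathrm{RP}_d)$ with $d\to0$ has a convergent subsequence, and all its cluster points solve (RP).*

*Proof.* The function $\bar\Phi$ is continuous with compact sublevel sets, so it attains its minimum on the nonempty closed set $\mathrm{DM}_d$. Let $\eta$ solve (RP), and take $\eta_d\to\eta$ from Proposition 4.1. Then

$$
\bar\Phi(\eta)\le\bar\Phi(\bar\eta_d)\le\bar\Phi(\eta_d)\longrightarrow\bar\Phi(\eta).
$$

Together with Theorem 3.3, this proves the assertion about the values. It also shows that a sequence of discrete solutions with $d\to0$ stays in a compact sublevel set. By continuity, its cluster points minimize $\bar\Phi$. □

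## 6 The example revisited

Problem (1) satisfies (4)–(8) with $p=1$ and $K=[-\infty,+\infty]$. The shrinking pulses converge to the relaxed solution

$$
\eta=dt\otimes\delta_0+\tfrac12\,\delta_{(1,+\infty)}.
$$

In the proof of Theorem 2.1, the interval $E$ containing $t=1$ carries the measure $\mu_E=|E|\delta_0+\frac12\delta_{+\infty}$. Replacing $+\infty$ by a large number $L$ and normalizing gives a pulse of height $L$ and width asymptotic to $1/(2L)$. This recovers the pulses of Example 1.1.

For the discrete problem, take equal cells of length $d_1=1/N$, with $N\in\mathbb N$, and let $0$ and $+\infty$ be among the nodes. The least cell average of $1+(t-1)^2$ is $A=1+d_1^2/3$, attained on the two cells adjacent to $t=1$. A discrete control with final state $Y$ therefore costs at least $A|Y|+(Y-1)^2$, which is smallest at $Y=1-A/2$.

This bound is attained by taking $q_0=1$ everywhere, $q_{+\infty}=Y/d_1$ on one of these two cells, and all remaining coefficients zero. Hence

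$$
\min(\mathrm{RP}_d)=A-\frac{A^2}4=\frac34+\frac{d_1^2}6-\frac{d_1^4}{36},
$$

and these discrete solutions converge to $\eta$, in agreement with Theorem 5.1.
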